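# The Complexity of Nonlinear Input-Output Equilibrium under Bounded Elasticities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many classical Leontief systems must be solved to find a Nonlinear Input-Output Equilibrium (NIOE) with $n$ goods. The cost and consumption operators are positive and monotone, and their elasticities are at most $E$. Strong monotonicity, Euclidean Lipschitz bounds and potentials are not assumed. A number $R\ge n$ bounds the range of the data. One round consists of evaluating both operators and solving two Leontief systems.

The answer is not symmetric in production and consumption.

First, let the consumption of each good depend only on its own price, while the costs interact arbitrarily. Then the NIOE exists and is unique, and a pricing mechanism finds every output and every price with relative error $\varepsilon$ in $E^{O(1)}\ln^2(R/\varepsilon)$ rounds.

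Second, let both operators be general and bounded below by $1/R$. Then all equilibrium equations can be satisfied with relative error $\varepsilon$ in $E^{O(1)}\sqrt n\,\varepsilon^{-1}\ln^4(R/\varepsilon)$ rounds.

Third, the factor $\sqrt n$ is necessary. Every randomized method needs $\Omega(\sqrt n)$ evaluations, even when $\varepsilon=1/2$, both $E$ and $\ln R$ are $O(\ln^2 n)$, the costs are separable and the consumption operator is a gradient.

## 1. Introduction

In Leontief's input-output (IO) model [15] an economy is described by a nonnegative $n\times n$ matrix $A$ with spectral radius less than one. For a given consumption vector $c$ and unit cost vector $p$, the output $x$ and the prices $\lambda$ solve two independent linear systems

$$(I-A)x=c,\qquad (I-A)^T\lambda=p. \tag{1.1}$$

Such systems can now be solved in nearly linear time [1].

R. Polyak [19] let the cost depend on the output and the consumption depend on the prices. For positive operators, his NIOE is a solution of the coupled system

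$$(I-A)x^*=c(\lambda^*),\qquad (I-A)^T\lambda^*=p(x^*). \tag{1.2}$$

He applied Korpelevich's extragradient method [14] to the corresponding variational inequality (VI). For a fixed modulus of strong monotonicity and fixed componentwise Lipschitz constants, he obtained $O(\sqrt n\ln\varepsilon^{-1})$ steps, or $O(n^{2.5}\ln\varepsilon^{-1})$ operations. He also suggested that the nonlinear model need not cost more than the linear one. The model was extended in [20].

These bounds do not settle the comparison between (1.1) and (1.2). Their constants depend polynomially on the units in which goods are measured. Moreover, a nonnegative consumption operator cannot be strongly decreasing on the whole orthant, even at a single point $\lambda^*$. Indeed, let $\mathbf 1=(1,\dots,1)$ and $\lambda=\lambda^*+s\mathbf 1$. The inequality $(c(\lambda)-c(\lambda^*),\lambda-\lambda^*)\le-\beta\|\lambda-\lambda^*\|^2$ would give $\beta ns\le (c(\lambda^*),\mathbf 1)$ for all $s>0$.

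We keep positivity and plain monotonicity, and replace the other assumptions by a bound $E$ on elasticities. This bound does not depend on units. The size of the data enters only through $\ln R$, where $R\ge n$ is defined in Section 2. Our purpose is to determine how the complexity of this model depends on $n$.

(1) If $c$ is separable, then $E^{O(1)}\ln^2(R/\varepsilon)$ rounds give the NIOE with componentwise relative error $\varepsilon$ (Theorem 2). For polylogarithmic $E$ and $\ln(R/\varepsilon)$, the total work is nearly linear in the size of $A$ and the cost of one evaluation of the operators.

(2) If $p$ and $c$ are general and bounded below by $1/R$, then $E^{O(1)}\sqrt n\,\varepsilon^{-1}\ln^4(R/\varepsilon)$ rounds give relative residual $\varepsilon$ in every market (Theorem 3).

(3) If $p$ is separable and $c$ is not, then $\Omega(\sqrt n)$ evaluations may be required, already for $E,\ln R=O(\ln^2n)$ (Theorem 4).

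Thus, for fixed accuracy, polylogarithmic $E$ and $\ln R$, and operators bounded below by $1/R$, the general problem takes $\sqrt n$ rounds up to logarithmic factors. The obstacle is interdependence of demands. Interdependence of costs alone is harmless.

Elasticities have long been used to study price adjustment. The cobweb theorem [9] gives convergence when the product of the cost and demand elasticities is less than one. Rates for tâtonnement are known under gross substitutability [6] and for Fisher markets with a convex potential [5], [11]. An extragradient process for economies of bounded elasticity, with a bound polynomial in $1/\varepsilon$, is studied in [10].

The closest relatives of (1) are the width-independent methods for packing, covering and fair allocation [2], [7], [16]; see [8] for the oracle complexity of the linear case. Those methods solve optimization problems with a prescribed matrix structure, and their cost is polynomial in $1/\varepsilon$. In (1) the cost operator is a black box with no potential, and the convergence is linear. We know of no earlier result of this kind, and of no earlier separation like that between (1) and (3).

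Several classical ideas are used. The averaging in Section 4 comes from fictitious play [3] and adaptive expectations [18]. Applying monotonicity to consecutive states, as we do there, follows the analysis of stable games [12]. Section 5 uses the short-step argument of interior point methods [13] and the proximal point method [21]. Section 6 uses a hidden chain, as in [17], and a wall that makes large queries useless, as in [4].

Section 2 defines the class of economies, and Section 3 proves a coercivity estimate and the existence theorem. Sections 4 and 5 describe the two methods. Section 6 proves the lower bound, with one estimate postponed to the Appendix.

## 2. Preliminaries

Operations and inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For positive vectors we use Thompson's metric [22]

$$d(u,u')=\max_j|\ln u_j-\ln u'_j|.$$

A positive map $f$ has **elasticity at most $E$** if $d(f(u),f(u'))\le E\,d(u,u')$ for all positive $u,u'$. For a smooth map this means $\sum_k|\partial\ln f_j/\partial\ln u_k|\le E$ for each $j$. The map is **separable** if $f_j$ depends only on $u_j$.

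Let $B=(I-A)^{-1}=I+A+A^2+\cdots$, and fix $E\ge2$ and $R\ge\max\{n,3\}$. Throughout the paper $p,c:\mathbb R^n_{++}\to\mathbb R^n_{++}$ satisfy the following conditions.

* **(A1)** The operators $p$ and $-c$ are monotone: $(p(x)-p(x'),x-x')\ge0$ and $(c(\lambda)-c(\lambda'),\lambda-\lambda')\le0$.
* **(A2)** Both $p$ and $c$ have elasticity at most $E$.
* **(A3)** The entries of $B$ are at most $R$, and the components of $p(\mathbf 1)$ and $c(\mathbf 1)$ lie in $[1/R,R]$.

For example, (A1) and (A2) hold for $c_j=\beta_j\lambda_j^{-e_j}$ with $\beta_j>0$ and $0\le e_j\le E$. They also hold for $p(x)=p_0+Cx$ with $p_0>0$, $C\ge0$ entrywise and $C+C^T$ positive semidefinite, whatever the norm of $C$.

In [19] the NIOE is defined by the pair of linear programs

$$\min\{(p(x^*),x):(I-A)x\ge c(\lambda^*),\ x\ge0\},\qquad \max\{(c(\lambda^*),\lambda):(I-A)^T\lambda\le p(x^*),\ \lambda\ge0\}.$$

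Their feasible points satisfy $x\ge Bc(\lambda^*)$ and $\lambda\le B^Tp(x^*)$. For positive operators these two vectors are therefore the only optimal solutions, which gives (1.2).

It is convenient to use the net output $q=(I-A)x$ and the full unit cost

$$P(q)=B^Tp(Bq).$$

The operator $P$ is positive and monotone. Its elasticity is at most $E$, because $B$ and $B^T$ do not expand $d$. System (1.2) becomes

$$q^*=c(\lambda^*),\qquad \lambda^*=P(q^*). \tag{2.1}$$

Let $0<\varepsilon\le1/2$. A positive pair $(q;\lambda)$ is an **$\varepsilon$-equilibrium** if

$$d(q,c(\lambda))\le\varepsilon,\qquad d(\lambda,P(q))\le\varepsilon. \tag{2.2}$$

This demands the same relative accuracy in every market, however small the market is.

A **round** consists of one evaluation of $c$, one evaluation of $P$ and $O(n)$ scalar operations. Evaluating $P$ takes one evaluation of $p$ and two systems of type (1.1).

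Put $\ell=\ln(R/\varepsilon)$. We call a positive quantity **moderate** if the absolute value of its logarithm is at most $E^C\ell$ for an absolute constant $C$. A vector is moderate if all its components are. Products, quotients and sums of at most $2n$ terms preserve this property, where each product has a bounded number of factors. By (A2) and (A3), so do $B$, $B^T$, $p$, $c$ and $P$. All such bounds below depend only on $E,R,\varepsilon$, so the methods can use them.

## 3. Nonlinear Input-Output Equilibrium with positive operators

For $y=(q;\lambda)$ let

$$F(y)=(P(q)-\lambda;\ q-c(\lambda)). \tag{3.1}$$

This operator is monotone, and its zeros are the solutions of (2.1). On each compact box $\Omega\subset\mathbb R^{2n}_{++}$, Brouwer's theorem gives a solution $y\in\Omega$ of the VI

$$(F(y),y-y')\le0\qquad\forall y'\in\Omega. \tag{3.2}$$

Positivity supplies the coercivity that is usually drawn from strong monotonicity.

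**Lemma 1.** *Let $P$ and $c$ be any positive operators of elasticity at most $2E$ such that $P$ and $-c$ are monotone and $P(\mathbf 1),c(\mathbf 1)$ are moderate. Then there are moderate vectors $a,b$ and a moderate number $K$ such that, with $y^\circ=(2b;a)$,*

$$(F(y),y-y^\circ)\ge(a,q)+(b,\lambda)-K\qquad\forall y>0. \tag{3.3}$$

*Proof.* Take $a=P(\mathbf 1)/4$ and $b=c(a)$. By monotonicity,

$$(P(q),q)\ge(P(q),q')+(P(q'),q)-(P(q'),q').$$

Use this with $q'=\mathbf 1$ and with $q'=4b$, drop one positive term each time, and average. We get

$$(P(q),q)\ge2(a,q)+2(b,P(q))-K,\qquad K=\tfrac12(P(\mathbf 1),\mathbf 1)+\tfrac12(P(4b),4b).$$

From $(c(\lambda)-b,\lambda-a)\le0$ we get $(c(\lambda),\lambda)\le(a,c(\lambda))+(b,\lambda)$. Hence

$$(F(y),y)=(P(q),q)-(c(\lambda),\lambda)\ge(a,2q-c(\lambda))+(b,2P(q)-\lambda)-K.$$

Subtracting $(F(y),y^\circ)=2(b,P(q)-\lambda)+(a,q-c(\lambda))$ gives (3.3). □

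**Theorem 1.** *If (A1)–(A3) hold and $c$ is separable, then (2.1) has exactly one positive solution, and this solution is moderate.*

*Proof.* Let $y$ solve (3.2) on a box $[1/N,N]^{2n}$ containing $y^\circ$. By (3.3), $y\le M_0\mathbf 1$ for a moderate $M_0$ independent of $N$.

For large $N$ the upper constraints are inactive, so $F(y)\ge0$. Each $c_j$ is nonincreasing, hence $q\ge c(\lambda)\ge c(M_0\mathbf 1)$. Thus $q$ is moderate, its constraints are inactive for large $N$, and $\lambda=P(q)$. Then $\lambda$ is moderate as well, its constraints are inactive, and $q=c(\lambda)$.

For two solutions, monotonicity of $P$ gives $(\lambda-\lambda',q-q')\ge0$. Each term of this inner product is nonpositive, so each is zero. Since $\lambda_j=\lambda_j'$ implies $q_j=q_j'$, we obtain $q=q'$, and then $\lambda=\lambda'$. □

## 4. Averaged Cobweb method for separable consumption

In this section $c$ is separable. Set

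$$\sigma=\frac1{2E},\qquad t=\frac1{5E^2}.$$

The Averaged Cobweb (AC) method keeps an average $v_s$ of past prices and an average $q_s$ of past demands. It starts from $v_0=\lambda_0=\mathbf 1$ and $q_0=c(\mathbf 1)$. At step $s\ge1$, for a trial cost vector $\pi>0$, let

$$L_s(\pi)=(1-\sigma)v_{s-1}+\sigma\pi,\qquad Q_s(\pi)=(1-t)q_{s-1}+t\,c(L_s(\pi)). \tag{4.1}$$

Each step has two phases. The first repeats $\pi\leftarrow P(Q_s(\pi))$, starting from $\pi=\mathbf 1$, until it reaches a vector $\pi_s$ with

$$d\big(\pi_s,P(Q_s(\pi_s))\big)\le\delta. \tag{4.2}$$

The tolerance $\delta\le1$ is chosen below. The second phase sets

$$\lambda_s=L_s(\pi_s),\qquad q_s=Q_s(\pi_s),\qquad v_s=(1-t)v_{s-1}+t\lambda_s. \tag{4.3}$$

In economic terms, producers supply the average demand. The posted price is a mixture of the average past price and the full cost of that supply.

The cost of a good may exceed its price by an enormous factor, and the method does not truncate such signals. It remains stable because prices and demands are averaged with the same weights.

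**Lemma 2.** *For every $s$, the map $\pi\mapsto P(Q_s(\pi))$ is a contraction of $(\mathbb R^n_{++},d)$ with ratio $1/2$.*

*Proof.* Fix a good and omit its index. There are weights $\omega_i\ge0$ with sum one such that

$$v_{s-1}=\sum_{i<s}\omega_i\lambda_i,\qquad q_{s-1}=\sum_{i<s}\omega_ic(\lambda_i).$$

For $\xi>v_{s-1}$, Markov's inequality shows that the indices with $\lambda_i\le\xi$ have total weight at least $1-v_{s-1}/\xi$. Since $c$ is nonincreasing,

$$q_{s-1}\ge c(\xi)\,(1-v_{s-1}/\xi).$$

Let $\lambda=L_s(\pi)$ and $\xi=\lambda/(1-\sigma)$. Then $1-v_{s-1}/\xi=\sigma\pi/\lambda$ and $c(\xi)\ge(1-\sigma)^Ec(\lambda)\ge c(\lambda)/2$. Therefore

$$c(\lambda)\,\frac{\sigma\pi}{\lambda}\le2q_{s-1}\qquad\forall\pi>0. \tag{4.4}$$

The function $Q_s$ is locally Lipschitz, and (4.4) gives almost everywhere

$$\left|\frac{\pi Q_s'(\pi)}{Q_s(\pi)}\right|\le\frac{tE\,c(\lambda)\,\sigma\pi/\lambda}{(1-t)q_{s-1}}\le\frac{2Et}{1-t}\le\frac1{2E}.$$

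So $Q_s$ has elasticity at most $1/(2E)$, while $P$ has elasticity at most $E$. □

To measure progress, put

$$\tau=\frac{\sigma(1-t)}{1-\sigma t},\qquad\eta=\frac{\sigma t}{1-\sigma t},\qquad H(\lambda)=\sum_j\int_{\lambda_j^*}^{\lambda_j}\big(q_j^*-c_j(\xi)\big)\,d\xi,$$

and for $s\ge1$ put

$$G_s=(q^*-c(\lambda_s),\lambda_s-\lambda^*),\qquad W_s=(\pi_s-\lambda^*,q_s-q^*),\qquad\Psi_s=H(\lambda_s)+\tau W_s.$$

The function $H$ is convex, and $0\le H(\lambda_s)\le G_s$.

**Lemma 3.** *For every $s\ge1$,*

$$\Psi_{s+1}+\eta\,(G_{s+1}+W_{s+1})\le\Psi_s-\frac\tau t\,(\pi_{s+1}-\pi_s,\ q_{s+1}-q_s). \tag{4.5}$$

*Proof.* From (4.1) and (4.3) we have $v_s=(1-\sigma t)v_{s-1}+\sigma t\pi_s$, and hence $\lambda_s=(1-\tau)v_s+\tau\pi_s$.

Write $\lambda,\pi,q$ for the vectors at step $s+1$, and let $z=c(\lambda)$. Since $v_{s+1}-v_s=\sigma t(\pi-v_s)$ and $(1-\sigma)(\pi-v_s)=\pi-\lambda$, we obtain

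$$\lambda-\lambda_s=\eta(\pi-\lambda)+\tau(\pi-\pi_s).$$

Also $q-q_s=t(z-q_s)$, so $\tau(q-q_s)=\eta(z-q)$.

Convexity of $H$ gives

$$H(\lambda)-H(\lambda_s)\le\eta(q^*-z,\pi-\lambda)+\tau(q^*-z,\pi-\pi_s).$$

Direct expansion gives

$$\tau(W_{s+1}-W_s)=\eta(\pi-\lambda^*,z-q)+\tau(\pi-\pi_s,q_s-q^*).$$

Add the two relations. The terms with $\eta$ sum to $-\eta(G_{s+1}+W_{s+1})$. The terms with $\tau$ sum to $-\tau(\pi-\pi_s,z-q_s)$, and $z-q_s=(q-q_s)/t$. □

For the arithmetic bound we use the following result of [1]. Suppose the row and column sums of $B$ are at most $\Gamma$, and let $\operatorname{nnz}A$ be the number of nonzero entries of $A$. A randomized algorithm finds, with high probability, a vector $x$ with $\|(I-A)x-u\|\le\delta'\|u\|$ in $(n+\operatorname{nnz}A)\ln^{O(1)}(n\Gamma/\delta')$ operations. The same holds for $A^T$.

**Theorem 2.** *Let (A1)–(A3) hold and let $c$ be separable.*

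(1) *If (4.2) holds with $\delta=0$, then for $s\ge1$*

$$0\le\Psi_{s+1}\le\Big(1-\frac1{10E^3}\Big)\Psi_s.$$

(2) *With a suitable $\delta>0$, the AC method finds an $\varepsilon$-equilibrium $(q;\lambda)$ with $d(Bq,x^*)\le\varepsilon$ and $d(\lambda,\lambda^*)\le\varepsilon$ in*

$$E^{O(1)}\ln^2(R/\varepsilon)\ \text{ rounds}. \tag{4.6}$$

(3) *If one evaluation of $p$ and $c$ takes $\mathcal T$ operations, then such a pair can be found in an expected number of*

$$(n+\operatorname{nnz}A+\mathcal T)\,\big(E\ln(R/\varepsilon)\big)^{O(1)}$$

*arithmetic operations.*

*Proof.* (1) Here $\pi_s=P(q_s)$ and $\lambda^*=P(q^*)$. By monotonicity, both $W_s$ and the inner product in (4.5) are nonnegative. Therefore $(1+\eta)\Psi_{s+1}\le\Psi_s$, and $(1+\eta)^{-1}=1-\sigma t$.

(2) Run $S$ steps. Suppose for the moment that during these steps

$$W_s\ge-\zeta,\qquad(\pi_{s+1}-\pi_s,q_{s+1}-q_s)\ge-\zeta. \tag{4.7}$$

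Then $G_s+W_s\ge\Psi_s-\zeta$ and $\Psi_s\ge-\tau\zeta$. Since $\tau/t\le2.5E$, inequality (4.5) gives

$$(1+\eta)\Psi_{s+1}\le\Psi_s+3E\zeta,\qquad\eta G_{s+1}\le\Psi_s+3E\zeta.$$

Consequently

$$\eta G_S\le(1+\eta)^{2-S}|\Psi_1|+6E\zeta/\eta. \tag{4.8}$$

Let $\beta=\varepsilon/(2E^2)$. If $|\ln(c_j(\lambda_{S,j})/q_j^*)|>\beta$ for some $j$, then $|\ln(\lambda_{S,j}/\lambda_j^*)|>\beta/E$ by (A2). The $j$th term of $G_S$ is then at least $q_j^*\lambda_j^*\beta^2/(4E)$. All terms of $G_S$ are nonnegative, so

$$G_S<\frac{\beta^2}{4E}\min_jq_j^*\lambda_j^*\quad\Longrightarrow\quad d(c(\lambda_S),q^*)\le\beta. \tag{4.9}$$

The threshold in (4.9) is moderate by Theorem 1.

We now choose the parameters. For all $\pi>0$ we have $L_s(\pi)\ge2^{-s}\mathbf 1$, and therefore

$$2^{-s}q_0\le Q_s(\pi)\le2^{Es}q_0. \tag{4.10}$$

In particular $q_1,\pi_1,\lambda_1$ are moderate. So $|\Psi_1|$ has a moderate upper bound independent of $S$ and $\delta$. By (4.8), the condition in (4.9) holds for some $S=E^{O(1)}\ell$ and some moderate $\zeta$.

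For this $S$, the vectors $Q_s(\pi)$ and $P(Q_s(\pi))$ with $s\le S$ are moderate, uniformly in $\pi$, by (4.10). By (4.2), $|\pi_s-P(q_s)|\le2\delta P(q_s)$. Both expressions in (4.7) are nonnegative when each $\pi_s$ is replaced by $P(q_s)$. Hence a moderate $\delta$ ensures (4.7). By Lemma 2, each step reaches (4.2) in $E^{O(1)}\ell$ rounds, which gives (4.6).

Return $q=c(\lambda_S)$ and $\lambda=P(q)$. Then

$$d(Bq,x^*)\le\beta,\qquad d(\lambda,\lambda^*)\le E\beta,\qquad d(q,c(\lambda))\le(1+E^2)\beta\le\tfrac58\varepsilon.$$

(3) Every linear system that occurs has a moderate right-hand side $u$, and its solution is at least $u$. Also $\Gamma\le R^2$. Thus any moderate componentwise relative accuracy in $P$ follows from a moderate residual tolerance $\delta'$. Residuals can be checked, and failed solves repeated.

A contraction with ratio $1/2$, evaluated with error at most $\delta/10$, still reaches (4.2) in $E^{O(1)}\ell$ iterations. The proof of (2) uses nothing else about $\pi_s$, and its last estimates leave room for the error in the final evaluation of $P$. □

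**Remark 1.** The theorem extends to consumers who buy fixed baskets of goods. Let $c(\lambda)=Uf(U^T\lambda)$, where $U\ge0$ has no zero row or column, and $f$ is separable and satisfies the conditions imposed on $c$. Suppose $U$ has at most $R$ columns and its nonzero entries lie in $[1/R,R]$. Then the proof applies to $f$ and the operator $z\mapsto U^TP(Uz)$.

## 5. Path-following method for general operators

We now drop separability and assume instead that

$$p_j(x)\ge1/R,\qquad c_j(\lambda)\ge1/R\qquad\text{for all }x,\lambda,j. \tag{5.1}$$

Then $P_j\ge1/R$ as well. Adding a small positive constant to both operators produces such a bound and preserves (A1) and (A2).

We first regularize the operators in proportion to the size of each market. For $0<\theta\le1/2$ let

$$\tilde P(q)=q^\theta P(q^{1+\theta}),\qquad\tilde c(\lambda)=\lambda^{-\theta}c(\lambda^{1-\theta}). \tag{5.2}$$

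Both have elasticity at most $2E$. Let $\tilde F$ be the operator (3.1) built from them. For $M,\nu>0$ define

$$\varphi(y)=\frac y{M^2}-\frac1y,\qquad F_\nu=\tilde F+\nu\varphi,\qquad w(y)=\big(q\tilde P(q);\ \lambda\tilde c(\lambda)\big)+\nu\Big(\mathbf 1+\frac{y^2}{M^2}\Big).$$

**Lemma 4.** *The operators $\tilde P$ and $-\tilde c$ are monotone. Along a segment $y(s)=y+sh$ in the positive orthant, for almost all $s$,*

$$\frac d{ds}(F_\nu(y(s)),h)\ge\theta\sum_iw_i(y(s))\frac{h_i^2}{y_i(s)^2}. \tag{5.3}$$

*Proof.* Let $q(s)=q+su$ and $z(s)=q(s)^{1+\theta}$. All functions involved are locally Lipschitz, and almost everywhere

$$\frac d{ds}(\tilde P(q(s)),u)=\theta\sum_j\frac{\tilde P_j(q(s))\,u_j^2}{q_j(s)}+\frac1{1+\theta}\Big(\frac{dz}{ds},\frac{dP(z)}{ds}\Big).$$

The last term is nonnegative by monotonicity. The same calculation for $-\tilde c$, with $z=\lambda^{1-\theta}$, gives the lower bound $\theta\sum_j\tilde c_ju_j^2/\lambda_j$. The linear terms of $\tilde F$ cancel, and $\varphi_i'=M^{-2}+y_i^{-2}$. □

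Lemma 1 applies to $\tilde F$, with bounds independent of $\theta$. Fix a moderate $M$, independent of $\theta$, such that

$$M\ge\max\Big\{\sqrt{8n},\ \|y^\circ\|,\ 4K/\min_j\min\{a_j,b_j\}\Big\}.$$

Let $\rho=1/(10E)$. Fix a moderate $\nu_0\ge1$, also independent of $\theta$, with $\nu_0\ge2M\|\tilde F(M\mathbf 1)\|/\rho$. Put

$$\nu_k=\nu_0(1+\alpha)^{-k},\qquad\alpha=\frac\rho{10\sqrt n}.$$

Let $m$ be the first index with $\nu_m\le\varepsilon/(100R^2)$. Then $m\le E^{O(1)}\sqrt n\,\ell$.

**Lemma 5.** *For $0\le k\le m$ the operator $F_{\nu_k}$ has a positive zero $y^k$, and*

$$\|y^k\|\le\sqrt{8n}\,M,\qquad d(y^0,M\mathbf 1)\le\rho,\qquad d(y^k,y^{k+1})\le\rho/2\quad(k<m). \tag{5.4}$$

*The vectors $y^k$ are moderate, with bounds independent of $\theta$.*

*Proof.* First let $y^k$ solve the VI for $F_{\nu_k}$ on a box $[1/N,N]^{2n}$ containing $y^\circ$ and $M\mathbf 1$. Write $y=y^k$ and $\nu=\nu_k$.

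We have $(\varphi(y),y-y^\circ)\ge\|y\|^2/(2M^2)-3n$. So (3.3) gives

$$(a,q)+(b,\lambda)+\frac{\nu\|y\|^2}{2M^2}\le K+3n\nu.$$

If $K\le n\nu$, then $\|y\|^2\le8nM^2$. Otherwise $(a,q)+(b,\lambda)\le4K$, and $\|y\|\le M$. This proves the first bound in (5.4).

Next, $(\varphi(y),y-M\mathbf 1)\ge\|y-M\mathbf 1\|^2/M^2$. The VI and monotonicity of $\tilde F$ therefore give

$$\|y^0/M-\mathbf 1\|\le M\|\tilde F(M\mathbf 1)\|/\nu_0\le\rho/2,$$

which implies the second bound.

Let $y'=y^{k+1}$. Adding the two VIs and using monotonicity, we get $((1+\alpha)\varphi(y)-\varphi(y'),y-y')\le0$. That is,

$$\Delta^2:=\sum_i(y_i-y_i')^2\Big(\frac1{M^2}+\frac1{y_iy_i'}\Big)\le\alpha\sum_i\Big(\frac{y_i(y_i'-y_i)}{M^2}+\frac{y_i-y_i'}{y_i}\Big).$$

Both $(y_i-y_i')/y_i$ and $|\ln(y_i/y_i')|$ are at most $|y_i-y_i'|/\sqrt{y_iy_i'}$. By the Cauchy–Schwarz inequality,

$$d(y,y')\le\Delta\le\alpha\big(\|y\|/M+\sqrt{2n}\big)\le5\alpha\sqrt n=\rho/2.$$

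The bounds (5.4) do not involve $N$. For large $N$ all the $y^k$ are therefore interior points, and so they are zeros.

It remains to bound $y^k$ from below. Let $\bar q=2\sqrt{8n}\,M\mathbf 1$. The inequality $(\tilde P(q),\bar q-q)\le(\tilde P(\bar q),\bar q-q)$ gives $\sum_j\tilde P_j(q)\le2\sum_j\tilde P_j(\bar q)$. Thus the components of $\tilde F(y)$ have a moderate upper bound. The equation $\nu/y_i=\tilde F_i(y)+\nu y_i/M^2$ now gives a moderate lower bound for $y_i$. □

Choose $\Lambda=E^{O(1)}\ell\ge1$ such that $d(y^k,\mathbf 1)\le\Lambda$ for all $k$ and $\theta$. Then fix

$$\theta=\frac\varepsilon{20E\Lambda},\qquad\beta=\frac\varepsilon{20E}\le\frac\rho2.$$

**Lemma 6.** *From a point $z$ with $d(z,y^k)\le\rho$, a point $z'$ with $d(z',y^k)\le\beta$ can be computed in $E^{O(1)}\varepsilon^{-1}\ell^3$ rounds.*

*Proof.* Let $\nu=\nu_k$ and $\bar w=w(z)$. Use the variables $\xi=y/z$ in the box $\Omega=[e^{-\rho},e^\rho]^{2n}$, and define

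$$f_i(\xi)=\frac{z_iF_{\nu,i}(z\xi)}{\bar w_i},\qquad\|\xi\|_{\bar w}^2=\sum_i\bar w_i\xi_i^2.$$

The operator $f$ vanishes at $\xi^*=y^k/z\in\Omega$. The map $w$ has elasticity at most $3E$, so $e^{-0.3}\le w_i(y)/\bar w_i\le e^{0.3}$ on the box. By (5.3), $f$ is strongly monotone with modulus $\theta/2$ in the inner product weighted by $\bar w$.

We also need a bound in the maximum norm. The product $y_iF_{\nu,i}(y)$ is a signed sum of four positive terms. Three of them add up to $w_i(y)$. The fourth is $q_j\lambda_j$, where $j$ is the good corresponding to the coordinate $i$.

At $y^k$ the signed sum vanishes, so $q^k_j\lambda^k_j\le w_i(y^k)$. Since $\rho\le0.05$, it follows that $q_j\lambda_j\le e^{0.5}\bar w_i$ on the whole box. The four terms of $f_i$ thus have total absolute value at most $3.2$. Each has elasticity at most $2E$, so

$$\|f(\xi)-f(\xi')\|_\infty\le7E\|\xi-\xi'\|_\infty\qquad\forall\xi,\xi'\in\Omega.$$

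Starting from $\xi=\mathbf 1$, take proximal steps

$$\xi^+=\operatorname{proj}_\Omega\Big(\xi-\frac{f(\xi^+)}{14E}\Big). \tag{5.5}$$

The projection is componentwise, so it is also the projection in the norm $\|\cdot\|_{\bar w}$. Strong monotonicity gives

$$\|\xi^+-\xi^*\|_{\bar w}\le\Big(1+\frac\theta{28E}\Big)^{-1}\|\xi-\xi^*\|_{\bar w}.$$

As a function of $\xi^+$, the right side of (5.5) is a contraction with ratio $1/2$ in the maximum norm. So $O(\ln\delta^{-1})$ rounds compute a step with error $\delta$ in that norm. The accumulated error in the weighted norm is $O(E\theta^{-1}\delta\|\mathbf 1\|_{\bar w})$.

The weights are moderate. Hence a moderate $\delta$ and $E^{O(1)}\theta^{-1}\ell$ steps give $d(\xi,\xi^*)\le\beta$. □

The path-following method starts at $M\mathbf 1$ and applies Lemma 6 for $k=0,1,\dots,m$. By (5.4), each output is an admissible input for the next index.

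**Theorem 3.** *Under (A1)–(A3) and (5.1), the path-following method finds an $\varepsilon$-equilibrium in*

$$E^{O(1)}\sqrt n\,\varepsilon^{-1}\ln^4(R/\varepsilon)\ \text{ rounds}.$$

*Proof.* The count follows from Lemma 6 and the bound on $m$. Let $(q;\lambda)=y^m$ and $\nu=\nu_m$. By (5.2), both $d(\tilde P(q),P(q))$ and $d(\tilde c(\lambda),c(\lambda))$ are at most $(E+1)\theta\Lambda\le\varepsilon/10$. In particular $\tilde P_j,\tilde c_j\ge1/(2R)$.

The equations for $y^m$ are

$$\tilde P_j-\lambda_j=\nu\Big(\frac1{q_j}-\frac{q_j}{M^2}\Big),\qquad q_j-\tilde c_j=\nu\Big(\frac1{\lambda_j}-\frac{\lambda_j}{M^2}\Big),$$

and $q_j,\lambda_j\le M^2$. The second equation gives $q_j\ge1/(2R)-\nu\ge1/(4R)$. The first then gives $|\tilde P_j-\lambda_j|\le4R\nu$, so $\lambda_j\ge1/(4R)$. Returning to the second, we get $|q_j-\tilde c_j|\le4R\nu$.

The relative errors are at most $8R^2\nu\le0.08\varepsilon$. Thus $y^m$ is an $\varepsilon/5$-equilibrium. The computed point is within distance $\beta$ of $y^m$, which adds at most $(E+1)\beta$ to each residual in (2.2). □

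## 6. Lower complexity bound

A method in this section knows $A$ and $p$. It may randomize and perform arbitrary computations. It learns about $c$ by evaluating it at adaptively chosen price vectors.

**Theorem 4.** *For every sufficiently large $n$ there is a finite family of economies with the following properties.*

(1) *All of them have $A=0$ and the same separable $p$. In each, $c$ is the gradient of a concave function.*

(2) *Conditions (A1)–(A3) and (5.1) hold with $E=O(\ln^2n)$ and $\ln R=O(\ln^2n)$.*

(3) *A method that finds a $1/2$-equilibrium of each economy with probability at least $1/2$ must make at least $\sqrt n/600$ evaluations of $c$ in the worst case.*

The consumer will go through a hidden list of goods. The first cheap good on the list absorbs the remaining demand and conceals the rest of the list.

*Proof.* **Construction.** Put $T=\lfloor\sqrt n/6\rfloor$ and $r=8\ln n$. Let $\vartheta$ be a random variable on $[1/2,3/2]$ with density proportional to $e^{-r|\vartheta-1|}$. Its mean is one. Define

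$$\Phi(y,u)=\mathbf E\min\{\vartheta y,u\},\qquad h(s)=\mathbf P(\vartheta\le s),\qquad g(s)=\mathbf E[\vartheta;\ \vartheta\le s].$$

On $\mathbb R^2_{++}$ the function $\Phi$ is concave, nondecreasing, homogeneous of degree one and continuously differentiable. Moreover,

$$\partial_y\Phi=g(u/y),\qquad\partial_u\Phi=1-h(u/y),\qquad h/2\le g\le h.$$

Both $g$ and $h$ equal $0$ for $s\le1/2$ and equal $1$ for $s\ge3/2$.

For a list $j_1,\dots,j_T$ of goods, with repetitions allowed, define

$$u_{T+1}=1,\qquad u_k=1+\Phi(\lambda_{j_k},u_{k+1})\quad(k=T,\dots,1),$$

$$Z=u_1+\frac1T\sum_j\lambda_j,\qquad V(\lambda)=\Phi(Z,6T)+\frac1n\sum_j\lambda_j.$$

By induction $u_k$ is concave and nondecreasing in $\lambda$, and $1\le u_k\le T+2-k$. So $V$ is concave. Let

$$c=\nabla V,\qquad p_j(x)=\frac1n\Big(1+\big(Tx_j/3\big)^r\Big).$$

Write $h_k,g_k$ for the values of $h,g$ at $u_{k+1}/\lambda_{j_k}$, and put $\Pi_k=\prod_{i<k}(1-h_i)$. The chain rule gives

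$$c_j=\chi\Big(X_j+\frac1T\Big)+\frac1n,\qquad\chi=g(6T/Z),\qquad X_j=\sum_{k:\,j_k=j}g_k\Pi_k. \tag{6.1}$$

Here $\sum_jX_j\le\sum_kh_k\Pi_k\le1$.

Conditions (A1), (A3) and (5.1) hold with $R=n^r$. The elasticity of $p$ is at most $r$, and the Appendix shows that the elasticity of $c$ is $O(r^2)$. This proves (1) and (2).

**What one evaluation shows.** Call good $j$ *cheap* at $\lambda$ if $\lambda_j\le2/3$. We use two facts.

(a) If $\sum_j\lambda_j\ge12T^2$, then $\chi=0$, and $c(\lambda)$ does not depend on the list.

(b) If $j_k$ is cheap, then $u_k=1+\lambda_{j_k}$, $h_k=g_k=1$, and $\Pi_i=0$ for $i>k$. So $c(\lambda)$ is determined by $j_1,\dots,j_k$, and

$$\sum_jX_j\ge\frac12\sum_{i\le k}h_i\Pi_i=\frac12. \tag{6.2}$$

**Approximate equilibria.** Let $(q;\lambda)$ be a $1/2$-equilibrium. Since $A=0$, the ratios $q_j/c_j(\lambda)$ and $\lambda_j/p_j(q)$ lie in $[1/2,2]$.

If $X_j>0$, then $u_{k+1}/\lambda_j>1/2$ for some $k$, so $\lambda_j<2T$. There are at most $T$ such goods. If $X_j=0$, then $c_j\le3/(2T)$, so $q_j\le3/T$ and $\lambda_j\le4/n$. Therefore

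$$\sum_j\lambda_j\le2T^2+4. \tag{6.3}$$

It follows that $Z\le4T$ and $\chi=1$.

If some $X_j\ge12/T$, then $q_j\ge6/T$ and $\lambda_j\ge2^r/(2n)>2T$. This contradicts $X_j>0$, so all $X_j<12/T$. When $j_k$ is cheap, at most $k$ of the $X_j$ are positive. By (6.2),

$$j_k\text{ is cheap}\quad\Longrightarrow\quad k>T/24. \tag{6.4}$$

**Counting evaluations.** Choose $j_1,\dots,j_T$ independently and uniformly. Consider a method that makes at most $N$ evaluations, and treat its output price vector as one more query.

We disclose the list gradually. For a query covered by (a), nothing is disclosed. For any other query, we extend the disclosed initial segment until it contains a cheap good or the list ends. By (a) and (b), every answer is a function of the query and the disclosed segment. Given this segment and the random bits of the method, the remaining entries are still independent and uniform.

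If $\sum_j\lambda_j<12T^2$, then fewer than $18T^2\le n/2$ goods fail to be cheap. Each query therefore discloses at most two new entries in conditional expectation. The expected total is at most $2(N+1)$.

If the output is a $1/2$-equilibrium, then (6.3) and (6.4) show that more than $T/24$ entries have been disclosed. By Markov's inequality, the probability of success is at most $48(N+1)/T$. Thus $N+1\ge T/96$, which gives (3) for large $n$. □

## 7. Appendix

We estimate the elasticity of the operator (6.1). Below, $C$ denotes absolute constants.

Integrating the density of $\vartheta$ shows that on $(1/2,3/2)$

$$h'=r\big(\min\{h,1-h\}+\delta_0\big),\qquad\delta_0=\frac1{2(e^{r/2}-1)}.$$

Here $\delta_0\le n^{-4}$ and $\ln(1/\delta_0)\le r$. Also $g'(s)=sh'(s)$.

Move $\ln\lambda$ along a segment with speed at most one in the maximum norm. A dot denotes the derivative, which exists almost everywhere.

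Since $\Phi$ is nondecreasing and homogeneous of degree one, all $u_k$ and $Z$ have elasticity at most one. The arguments of $h_k$, $g_k$ and $\chi$ therefore have logarithmic speed at most two. Using $\min\{h,1-h\}\le2h(1-h)$ and $h\le2g$, we get

$$|\dot h_k|\le3r\big(2h_k(1-h_k)+\delta_0\big),\qquad|\dot g_k|\le18r(g_k+\delta_0),\qquad|\dot\chi|\le18r(\chi+\delta_0).$$

The product rule gives

$$|\dot\Pi_k|\le6r\,\Pi_k\sum_{i<k}h_i+3rT\delta_0. \tag{7.1}$$

The sum in (7.1) can be of order $T$, but then $\Pi_k$ is very small. Indeed, $\Pi_k\le\exp(-\sum_{i<k}h_i)$, so for $\Pi_k>0$

$$\Pi_k\sum_{i<k}h_i\le\Pi_k\ln\frac1{\delta_0}+\Pi_k\ln\frac{\delta_0}{\Pi_k}\le r\Pi_k+\delta_0.$$

The final bound also holds when $\Pi_k=0$.

Thus the derivative of $g_k\Pi_k$ is at most $Cr^2(g_k\Pi_k+T\delta_0)$ in absolute value, and

$$|\dot X_j|\le Cr^2(X_j+T^2\delta_0).$$

Since $X_j\le1$ and $T^2\delta_0\le1/n$, formula (6.1) gives

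$$|\dot c_j|\le18r(\chi+\delta_0)\Big(X_j+\frac1T\Big)+Cr^2\chi\,(X_j+T^2\delta_0)\le Cr^2c_j.$$

Integration along the segment shows that $c$ has elasticity $O(r^2)=O(\ln^2n)$.

## 8. Concluding remarks

Suppose that (A1)–(A3) hold with polylogarithmic $E$ and $\ln R$, and that a round costs $O(n^2)$ operations, as a step does in [19]. We omit logarithmic factors.

With separable consumption, the NIOE then costs $n^2$ operations, which is the cost of reading a dense input-output table. For general operators satisfying (5.1), a fixed relative residual costs $n^{2.5}$ operations. By Theorem 4, no method that evaluates the whole consumption vector at each step can lower the exponent $1/2$ in the number of rounds.

Three questions remain open.

First, we have not optimized the powers of $E$, and we do not know whether Theorem 4 holds with $E$ bounded by an absolute constant.

Second, Theorem 3 controls the residual rather than the distance to an exact NIOE. We do not know the best dependence on $\varepsilon$ in that theorem.

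Third, suppose demands interact only within groups of at most $k$ goods. Our results cover $k=1$ and $k=n$. It is natural to ask whether $\sqrt k$ rounds, up to logarithmic factors, suffice in between.
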